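# How Many Layers and Parameters Do Gated Convolutions Need for High Precision?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated convolutions such as BaseConv compute polynomials exactly, which makes them attractive for numerical problems. Recent work shows that they approximate any $k$-smooth map of $n$ variables to error $\epsilon$, using $O(\epsilon^{-1/k})$ layers and a parameter count exponential in $\epsilon^{-1/k}$. We determine the true cost. Let $L$ bound the pure $k$-th derivatives and set $d=n^{1/\min(k,2)}(L/\epsilon)^{1/k}$. We prove that the minimum number of layers is $\log_2(nd)$, up to an additive constant depending only on $k$. For every layer budget $\ell$ above this threshold, the minimum number of parameters is $d^n/\ell+d^{n/2}$, up to a factor $C_k^n$. In fixed dimension the bounds therefore match up to constants, with no logarithmic loss even at minimal depth. In growing dimension they identify the right scale $d$ for every $k$. Finally, we obtain the corresponding sharp trade-off for weights with a limited number of bits.

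## 1. Introduction

Sequence models are increasingly applied to scientific problems, where solutions must be accurate to many digits. For these applications, we need to know how fast a model must grow as the target error shrinks.

Anonymous (2024), later extended by Liu et al. (2025), study this question for the gated convolution BaseConv. Their main result (Theorem 4.4) concerns $k$-smooth maps on $N\times D$ inputs. With $n=ND$, it gives error $\epsilon$ using
$$O(d_0\log n)\text{ layers and }O(n^{d_0})\text{ parameters},\qquad d_0=O_k\big((nL/\epsilon)^{1/k}\big).$$

More is known for general polynomial networks. In fixed dimension, Yarotsky & Zhevnerchuk (2020) attain error $O(W^{-p})$ with $W$ weights and $O(W^{pn/k-1})$ layers, for each $p$ strictly between $k/n$ and $2k/n$. Their theorem uses depth polynomial in $1/\epsilon$, excludes both ends of this range, and does not track the dimension.

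In this work, we determine the whole trade-off for BaseConv, uniformly in the dimension (Theorem 4.5).

**Identifying the minimal depth.** We show that $\log_2(nd)\pm O_k(1)$ layers are necessary and sufficient. For fixed $n,k,L$, this is $\frac1k\log_2(1/\epsilon)+O(1)$.

**Closing the parameter gap at every depth.** For fixed $n,k,L$, the optimal parameter count at that depth is $\Theta(\epsilon^{-n/k}/\log(1/\epsilon))$. It then falls in inverse proportion to the depth, until it reaches $\Theta(\epsilon^{-n/(2k)})$. The shallow end is the delicate one, since nearly every layer is needed just to build up the degree. Our key step splits a polynomial into high-degree factors that do not depend on the target and low-degree factors that can be decoded at the same time.

**Tracking dimension and precision.** We prove a Jackson inequality with the sharp dependence on $n$, which gives the scale $d$. We also show that for $\beta$-bit weights, $\min(\ell,\beta)$ takes the place of $\ell$.

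## 2. Background

In this section, we fix the model and the function class. Appendix A states the classical results we use and discusses related work.

Throughout, $\|\cdot\|$ is the supremum norm. The letters $C,c$ denote positive absolute constants, and $C_k,c_k$ depend only on $k$. Their values may change between occurrences.

### 2.1. Gated convolutions

We use the BaseConv layer of Arora et al. (2023), as parameterized in Equation 2 of Anonymous (2024). It maps $u\in\mathbb R^{N'\times D'}$ to
$$\big((uW_{gate}+b_{gate})\odot(h*(uW_{in}+b_{in})+b_{conv})\big)W_{out}+b_{out}.\tag{1}$$
The three matrices $W$ are $D'\times D'$. The filter $h$ and the four biases are $N'\times D'$. The product $\odot$ is entrywise, and $*$ is causal convolution of corresponding columns.

A *model* places its $N\times D$ input in the top-left corner of an $N'\times D'$ zero matrix, applies $\ell$ layers, and returns the bottom-left $N\times D$ corner. We count every weight, including zeros, so it has $\ell(5N'D'+3D'^2)$ parameters. We call the columns *channels*.

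### 2.2. Smooth functions and approximation cost

Let $n=ND$. As in Anonymous (2024), a function on $[-1,1]^n$ is *$(k,L)$-smooth* if it is $k$ times differentiable and $\|\partial_j^kf\|\le L$ for each $j$. No bound is placed on $f$ itself or on its mixed derivatives. A map $f:[-1,1]^{N\times D}\to\mathbb R^{N\times D}$ is $(k,L)$-smooth if all its entries are.

We assume $k\ge1$ and $0<\epsilon\le L$, and write
$$\nu=n^{1/\min(k,2)},\qquad d=\nu\,(L/\epsilon)^{1/k}.$$

**Definition 2.1.** $P^*(\ell)$ is the least $P$ such that every $(k,L)$-smooth map is within $\epsilon$, uniformly and in every entry, of some model with at most $\ell$ layers and at most $P$ parameters. If no such $P$ exists, then $P^*(\ell)=\infty$.

## 3. Identifying the limits of gated convolutions

We start with lower bounds. They allow arbitrary real weights. They remain valid if the padding and readout are replaced by arbitrary linear maps whose entries are not counted. Proofs are in Appendix B.

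Both bounds rest on the fact that smooth functions realize many sign patterns.

**Lemma 3.1.** *There are $M\ge(c_kd)^n$ points $x_1,\dots,x_M\in[-1,1]^n$ with the following property. For each $\sigma\in\{\pm1\}^M$, some $(k,L)$-smooth $f_\sigma$ satisfies $\|f_\sigma\|\le2\epsilon$ and $f_\sigma(x_i)=2\epsilon\sigma_i$ for all $i$.*

A layer at most doubles the degree in the input, which limits shallow models.

**Theorem 3.2.** *If $\ell<\log_2(nd)-C_k$, then $P^*(\ell)=\infty$.*

The degree in the weights grows at the same rate, which limits small models.

**Theorem 3.3.** *For every $\ell\ge1$, we have $P^*(\ell)\ge c_k^n\,(d^n/\ell+d^{n/2})$.*

Taking $k\ge2$, $\epsilon=L$ and $n\to\infty$, we find that $(c_k\sqrt n)^{n/2}$ parameters are needed. So for these $k$, the constant hidden in $d_0$ in Section 1 must be allowed to depend on $n$.

## 4. Gated convolutions can match both lower bounds

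We now give the construction. We approximate the target by polynomials (Section 4.1), write these as sums of cheap terms (Section 4.2), and assign each term to one row of a model (Section 4.3). Proofs are in Appendix C.

### 4.1. Approximating smooth functions by polynomials

Let $E_m(f)$ be the uniform distance from $f$ to the polynomials of degree at most $m$ *in each variable*.

**Theorem 4.1.** *Let $f:[-1,1]^n\to\mathbb R$ be $(k,L)$-smooth.*

1. *If $m\ge2k\sqrt n$, then $E_m(f)\le C_kL(\nu/m)^k$.*
2. *If $m\ge2k$ is even, then $E_m(f)\le C_k^nLm^{-k}$.*

The second part is the standard tensor-product estimate. The first is what makes the dimension dependence sharp.

### 4.2. Splitting and compressing polynomials

Substitute $x_j=\cos\theta_j$. Let $\mathcal T_m$ be the real trigonometric polynomials in $\theta\in\mathbb R^n$ of degree at most $m$ in each variable. A *$J$-window* is a function
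$$\Phi(\theta)=\prod_{j=1}^n\prod_{a=0}^{J}\big(\lambda_{ja}+\lambda'_{ja}\cos(2^a(\theta_j-\tau_j))\big),\qquad|\lambda_{ja}|+|\lambda'_{ja}|\le1.$$
Windows have high degree, but repeated angle doubling computes them at nearly optimal depth.

**Lemma 4.2 (Splitting).** *Let $K,R\ge1$ be powers of two with $KR\le2^J$. There are $(4R)^n$ $J$-windows $\Phi_r$ with $\sum_r|\Phi_r|\le3^n$ such that every $q\in\mathcal T_{KR}$ can be written as*
$$q=\sum_ra_r\Phi_r,\qquad a_r\in\mathcal T_{K-1},\quad\|a_r\|\le\|q\|.$$

We compute the factors $a_r$ by short programs. A *program* reads the inputs $\cos\theta_j,\sin\theta_j$ and has an absolute constant number of working registers, initially zero. Each instruction overwrites a register with a real constant, or with the sum, difference or product of two inputs or registers. The first register holds the output. The program is *$\Gamma$-bounded* if its constants, and the operands of all its products, have absolute value at most $\Gamma$ for all $\theta$.

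**Theorem 4.3 (Compression).** *Let $K\ge2$ be a power of two, let $b\ge1$ be an integer, and let $g\in\mathcal T_K$ satisfy $\|g\|\le\gamma$. Some $\max(1,5^n\gamma)$-bounded program with at most $(Cb)^{2n}K^{n/2}$ instructions approximates $g$ uniformly to within $\gamma2^{-bn}$.*

### 4.3. Weight construction: BaseConv can run one program per row

The biases in (1) vary from row to row, so different rows can run different programs. The model never sees $\sin\theta_j$. We remove the need for it exactly, using a matrix representation.

**Theorem 4.4 (Simulation).** *For each of the $n$ output entries, let $G=\sum_{r=1}^wa_r\Phi_r$ be given, where each $\Phi_r$ is a $J$-window and each $a_r$ is computed by a program with at most $T$ instructions. There is a model with*
$$\max\big(3T,\ J+\lceil\log_2n\rceil+3\big)+5\ \text{ layers},\qquad N'=w+2N,\qquad D'=O(n^28^n),$$
*whose corresponding output entry at $x=\cos\theta$ equals $2^{-n}\sum_{\sigma\in\{\pm1\}^n}G(\sigma_1\theta_1,\dots,\sigma_n\theta_n)$.*

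Applying these tools across a geometric sequence of degrees gives our main result.

**Theorem 4.5 (Main theorem).** *For every $k\ge1$ there is a constant $C_k$ such that the following holds for all $N,D\ge1$ and $0<\epsilon\le L$. Put $n=ND$ and $d=n^{1/\min(k,2)}(L/\epsilon)^{1/k}$.*

1. *If $\ell<\log_2(nd)-C_k$, then $P^*(\ell)=\infty$.*
2. *If $\ell\ge\log_2(nd)+C_k$, then*
$$C_k^{-n}\Big(\frac{d^n}{\ell}+d^{n/2}\Big)\ \le\ P^*(\ell)\ \le\ C_k^{n}\Big(\frac{d^n}{\ell}+d^{n/2}\Big).$$

The factor $C_k^n$ amounts to changing $d$ by a factor depending only on $k$. For fixed $n,k$ and large $\ell,P$, the theorem says that the best worst-case error with $\ell$ layers and $P$ parameters is
$$\Theta\Big(L\max\big\{2^{-k\ell},\ (P\ell)^{-k/n},\ P^{-2k/n}\big\}\Big).$$

## 5. Towards finite-precision models

Our construction stores several values in one weight, so it is natural to ask how precise the weights must be. Call a number a *$\beta$-bit weight* if it is a multiple of $2^{-\beta}$ of absolute value at most $2^\beta$. Take $L=1$. Define $P^*(\ell,\beta)$ as in Definition 2.1, but for targets with $\|f\|\le2$ and models with $\beta$-bit weights. Arithmetic inside the model remains exact.

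**Theorem 5.1.** *If $\ell\ge\log_2(nd)+C_k$ and $\beta\ge C_kn^2\log_2(2nd)$, then $P^*(\ell,\beta)$ is within a factor $C_k^n$ of*
$$\frac{d^n}{\min(\ell,\beta)}+d^{n/2}.$$

The proof is in Appendix D. In fixed dimension, the optimal shallow model thus needs only $O(\log(1/\epsilon))$ bits per weight.

## 6. Conclusion

In this work, we determine how layers, parameters and weight precision trade off when BaseConv approximates smooth maps. We do not determine the constants $C_k$, nor the behavior inside the bounded range of depths between the two cases of Theorem 4.5. Our models use $2^{O(n)}$ channels, independently of $\epsilon$, and all of them are included in the parameter count. The results concern expressivity. Training and rounding of activations are left for future work.

## A. Extended background

### A.1. Classical results

The first three facts concern univariate $2\pi$-periodic functions $G$ (DeVore & Lorentz, 1993).

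**Fact A.1 (Bernstein).** A trigonometric polynomial of degree at most $\mu$ satisfies $\|G'\|\le\mu\|G\|$.

**Fact A.2 (de la Vallée Poussin).** For $\mu\ge1$ there is an operator $V_\mu$, given by convolution with an even trigonometric polynomial of degree less than $2\mu$. It has norm at most $3$ and fixes trigonometric polynomials of degree at most $\mu$. For every $j\ge0$, it satisfies $\|G-V_\mu G\|\le C_j\mu^{-j}\|G^{(j)}\|$.

**Fact A.3 (Jackson).** For $m\ge1$ there is an operator $\mathcal J_m$, given by convolution with an even trigonometric probability density of degree at most $m$. For $j=1,2$, it satisfies $\|G-\mathcal J_mG\|\le Cm^{-j}\|G^{(j)}\|$.

**Fact A.4 (Warren, 1968).** If $M\ge V$, then $M$ real polynomials of degree at most $\delta$ in $V$ variables realize at most $(4e\delta M/V)^V$ sign vectors in $\{\pm1\}^M$.

### A.2. Related work

**Gated convolutions.** Arora et al. (2023) show that BaseConv simulates arithmetic circuits with a logarithmic factor in depth. Anonymous (2024) and Liu et al. (2025) combine this with Jackson's theorem. We construct weights directly, since Theorem 4.5 leaves no room for even a constant factor in depth.

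**Polynomial networks.** Li et al. (2019) represent polynomials by rectified power networks of logarithmic depth, with size proportional to the number of coefficients. The closest work to ours is Theorem 5.1 of Yarotsky & Zhevnerchuk (2020), described in Section 1. The limiting exponent $2k/n$, the inverse relation between depth and size, and the idea of extracting bits by polynomial iteration all appear there. We add the exact depth threshold, matching bounds at every depth from that threshold on, and uniformity in the dimension.

**Bit extraction.** The technique is due to Bartlett et al. (1998). It underlies the optimal ReLU rates of Yarotsky (2018), Siegel (2023) and Nagler (2026). These constructions use exact piecewise linear operations, which BaseConv lacks. As in Siegel (2023), we avoid a logarithm by spending more bits on coarser scales. Vegner & Gashkov (2012) obtain size $O(\epsilon^{-1/2})$ for univariate Lipschitz functions, using circuits whose gates include the absolute value.

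**High-dimensional approximation.** Krieg (2019) studies uniform recovery from samples when all partial derivatives up to order $k$ are bounded. He shows that $(\Theta_k(d))^n$ samples are needed and suffice for $k=1$ and for even $k$, with a gap for odd $k\ge3$. Our packing uses the same bump and volume argument as his lower bound. Theorem 4.1 concerns polynomial approximation, covers every $k$, and needs only pure derivatives.

**Other borrowed ideas.** Our use of Warren's bound follows Goldberg & Jerrum (1995). Lemma 4.2 is a norm-controlled analogue of the splitting of Paterson & Stockmeyer (1973). Boolean sums of operators, Fejér interpolation and the Newton–Schulz sign iteration are classical.

## B. Details omitted from Section 3

*Proof of Lemma 3.1.* Let $p=\min(k,2)$. We first choose a $C^k$ bump $\varphi:\mathbb R^n\to[0,1]$, supported in the unit $\ell_p$ ball, with $\varphi(0)=1$ and $\|\partial_j^k\varphi\|\le C_k$.

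For $k\ge2$, take $\varphi(x)=(1-\|x\|_2^2)_+^{k+1}$. As a function of $x_j$ this is $(a-x_j^2)_+^{k+1}$ with $a\le1$, so the derivative bound is independent of $n$. For $k=1$, convolve $\min(1,(2-3\|x\|_1)_+)$ with a smooth probability density supported in $\|x\|_1\le1/3$.

Let $r=(2C_k\epsilon/L)^{1/k}$. Take a maximal set of points $x_1,\dots,x_M$ in the cube with pairwise $\ell_p$ distances greater than $2r$. The functions
$$f_\sigma(x)=2\epsilon\sum_i\sigma_i\varphi\big((x-x_i)/r\big)$$
are sums of bumps with disjoint supports, so they have the required properties.

By maximality, the balls of radius $2r$ around the $x_i$ cover the cube. The unit $\ell_1$ and $\ell_2$ balls have volumes at most $(2e/n)^n$ and $(2\pi e/n)^{n/2}$, so the unit $\ell_p$ ball has volume at most $(6/\nu)^n$. Hence $M\ge(\nu/(6r))^n=(c_kd)^n$. ∎

An $\epsilon$-approximation of $f_\sigma$ has sign $\sigma_i$ at $x_i$. We apply this to one output entry.

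*Proof of Theorem 3.2.* Suppose $P^*(\ell)<\infty$. Then polynomials of total degree at most $2^\ell$ realize all sign vectors on the $x_i$. This space has dimension at least $M$. Otherwise some nonzero vector would be orthogonal to all its evaluation vectors, and no evaluation vector could share its signs. Therefore
$$(c_kd)^n\le\binom{n+2^\ell}{n}\le\big(e(1+2^\ell/n)\big)^n.$$
If $d\ge2e/c_k$, this gives $2^\ell\ge c_knd/(2e)$. Otherwise $nd\le d^3$ is bounded in terms of $k$, because $d\ge\sqrt n$. In both cases $\ell\ge\log_2(nd)-C_k$. ∎

*Proof of Theorem 3.3.* Suppose $P=P^*(\ell)$ is finite, and let $\lambda=\min(\ell,P)$. A model within budget has at most $\lambda$ layers. There are at most $P^3$ choices of its depth and inner dimensions. Including arbitrary linear input and output maps, each choice has at most $V=3nP$ real variables.

Fix the input. The embedded input has degree at most $1$ in these variables, and a layer takes degree $\delta$ to at most $2\delta+4$. So the output has degree at most $5\cdot2^\lambda$.

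Let $t=M/V$. If $t\ge1$, Fact A.4 gives $2^M\le P^3(20e\,2^\lambda t)^V$. Taking logarithms,
$$t\le7+\lambda+\log_2t\le8+\lambda+t/2.$$
Thus $t\le18\lambda$, which also holds if $t<1$. We conclude that $M\le54nP\min(\ell,P)$. Hence $P\ge M/(54n\ell)$ and $P\ge\sqrt{M/(54n)}$. Lemma 3.1 finishes the proof. ∎

## C. Details omitted from Section 4

### C.1. Notation

We write $\mathrm i$ for the imaginary unit and $\operatorname{tri}(y)=(1-|y|)_+$. For a power of two $K$, the normalized Fejér kernel is
$$F_K(\psi)=\Big(\frac{\sin(K\psi/2)}{K\sin(\psi/2)}\Big)^2=\frac1K\sum_{t\in\mathbb Z}\operatorname{tri}(t/K)e^{\mathrm it\psi}=\prod_{0\le a<\log_2K}\frac{1+\cos(2^a\psi)}2.\tag{2}$$
The product form follows from the double-angle formula for the sine. By the Fourier form, any $M\ge K$ equally spaced translates of $F_K$ sum to $M/K$.

Programs store a complex number in two registers. A complex operation costs $O(1)$ instructions, and it is $1$-bounded when its operands lie in the closed unit disc. Our subroutines are nested to bounded depth and reuse their registers, so a constant number of registers suffices.

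### C.2. Jackson's theorem with sharp dimension dependence

*Proof of Theorem 4.1.* Convolution with an even kernel acts on $C[-1,1]$ through $g\mapsto g\circ\cos$. Let $U$ be such an operator, with range in the polynomials of degree at most $m$. Suppose that $U$ fixes polynomials of degree less than $k$, and that $\|G-UG\|\le\eta\|G^{(k)}\|$ for periodic $G$.

Given a univariate $g$, subtract its Taylor polynomial of degree $k-1$ at $0$. All derivatives of the remainder up to order $k$ are bounded by $\|g^{(k)}\|$. The chain rule then gives $\|g-Ug\|\le C_k\eta\|g^{(k)}\|$.

Let $U_j$ act in the $j$-th variable. From $I-U_1\cdots U_n=\sum_jU_1\cdots U_{j-1}(I-U_j)$ and $\|U\|\ge1$, we get
$$E_m(f)\le C_k\,n\,\|U\|^n\,\eta L.\tag{3}$$
Taking $U=V_{m/2}$ proves part 2. Taking $U=\mathcal J_m$ proves part 1 for $k=1$.

For part 1 with $k\ge2$, let $\mu=\lfloor m/(2\sqrt n)\rfloor\ge k$ and
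$$U=\mathcal J_m+(I-\mathcal J_m)V_\mu.$$
Its range has degree at most $m$. Facts A.1–A.3 give
$$\|(I-\mathcal J_m)V_\mu G\|\le Cm^{-2}(2\mu)^2\cdot3\|G\|,$$
so $\|U\|\le1+C/n$. Also $I-U=(I-\mathcal J_m)(I-V_\mu)$. Hence $U$ fixes polynomials of degree less than $k$, and
$$\|G-UG\|\le Cm^{-2}\|(I-V_\mu)G''\|\le C_km^{-2}\mu^{2-k}\|G^{(k)}\|.$$
Since $\mu\ge m/(4\sqrt n)$, inequality (3) yields $E_m(f)\le C_kL(\sqrt n/m)^k$. ∎

### C.3. Splitting off the high frequencies

*Proof of Lemma 4.2.* First let $n=1$. Define
$$H(\theta,\psi)=\sum_{a=0}^{K-1}q\Big(\frac{\psi+2\pi a}K\Big)F_K\Big(\theta-\frac{\psi+2\pi a}K\Big).$$
The Fejér weights are nonnegative and sum to one, so $\|H\|\le\|q\|$. Since $F_K(0)=1$ and $F_K(2\pi a/K)=0$ for $0<a<K$, we have $H(\theta,K\theta)=q(\theta)$.

A Fourier mode $e^{\mathrm is\theta}$ of $q$ contributes to $H$ the sum
$$\sum_{t\equiv s\ (\mathrm{mod}\ K)}\operatorname{tri}(t/K)\,e^{\mathrm it\theta}e^{\mathrm i(s-t)\psi/K}.$$
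Here $|s|\le KR$ and $|t|<K$, so the integer $(s-t)/K$ has absolute value at most $R$. Thus $H$ has degree less than $K$ in $\theta$ and at most $R$ in $\psi$.

Let $\phi(\psi)=(\frac14+\frac12\cos R\psi)F_R(\psi)$, and let $\psi_r=2\pi r/(4R)$ for $0\le r<4R$. By (2), the Fourier coefficients of $\phi$ equal $1/(4R)$ at frequencies $|t|\le R$ and vanish for $|t|\ge2R$. So $\sum_re^{\mathrm it\psi_r}\phi(\psi-\psi_r)=e^{\mathrm it\psi}$ whenever $|t|\le R$. Applying this to $H(\theta,\cdot)$ gives
$$q(\theta)=\sum_rH(\theta,\psi_r)\,\phi(K\theta-\psi_r).$$
Moreover, $\sum_r|\phi(\psi-\psi_r)|\le\frac34\sum_rF_R(\psi-\psi_r)=3$. By the product form in (2), $\phi(K\theta-\psi_r)$ is a $J$-window with $\tau=\psi_r/K$, with unused factors set to $1$.

Each map $q\mapsto H(\cdot,\psi_r)$ is linear and has norm at most one. For general $n$, we apply these maps in each variable in turn. ∎

### C.4. Compressing a bounded polynomial

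For $v\in\{0,\dots,K-1\}^n$, let $\mathcal B_v$ be the set of $\theta$, taken modulo $2\pi$, with $|K\theta_j-2\pi v_j|\le\pi/6$ for all $j$. We first build a table lookup that is accurate on these boxes and stays bounded between them.

**Lemma C.1 (Lookup).** *Let $K=2^\mu\ge2$, let $p\ge1$ be an integer, and let $c:\{0,\dots,K-1\}^n\to[-1,1]$. Some $1$-bounded program with $O(pK^{n/2})$ instructions computes a function $h$ with $|h|\le1$ everywhere and $|h-c(v)|\le2^{3-p}$ on each $\mathcal B_v$.*

*Proof.* The address $v$ has $B=n\mu$ binary digits. Split them into $B_1=\lceil B/2\rceil$ digits $e_i$ and $B_2=B-B_1$ digits $e'_i$, indexed from $0$. Let $M_1=2^{B_1}$ and $M_2=2^{B_2}$. We identify $v$ with the pair $a=\sum_i2^ie_i$, $t=\sum_i2^ie'_i$.

*Step 1: storing the table.* Define
$$\delta_{a,t}=\Big\lfloor\frac{2^p\arccos c(a,t)}{2\pi}\Big\rfloor,\qquad Y_a=\exp\Big(2\pi\mathrm i\sum_{t<M_2}\delta_{a,t}2^{-p(t+1)}\Big).$$
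The $\delta_{a,t}$ are digits in base $2^p$. So $Y_a^{2^{pt}}$ has argument $2\pi2^{-p}(\delta_{a,t}+\xi)$ for some $\xi\in[0,1)$, and
$$\big|\operatorname{Re}Y_a^{2^{pt}}-c(a,t)\big|\le2\pi2^{-p}.\tag{4}$$

Let $\zeta=e^{2\pi\mathrm i/M_1}$, and put
$$\Lambda_a(\omega)=\frac1{M_1}\sum_{j<M_1}(\omega\zeta^{-a})^j,\qquad Q=\sum_{a<M_1}Y_a\Lambda_a^2.$$
Then $Q(\zeta^a)=Y_a$ and $\deg Q<2M_1$. For $|\omega|\le1$, Parseval's identity gives $\sum_a|\Lambda_a(\omega)|^2=M_1^{-1}\sum_j|\omega|^{2j}\le1$. So $|Q|\le1$ on the closed unit disc. Its coefficients therefore have modulus at most $1$, and $|Q'|\le2M_1^2$ on the disc.

*Step 2: decoding.* For arbitrary $e_i,e'_i\in[0,1]$, compute
$$\omega=\prod_{i<B_1}\big(1-e_i+e_i\zeta^{2^i}\big),\qquad z_0=Q(\omega),\qquad z_{i+1}=(1-e'_i)z_i+e'_i\,z_i^{2^{p2^i}},$$
and output $h=\operatorname{Re}z_{B_2}$. All these numbers lie in the closed unit disc, so $|h|\le1$. For exact digits, $\omega=\zeta^a$ and $z_{B_2}=Y_a^{2^{pt}}$.

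We evaluate $Q$ with a running power of $\omega$ and an accumulator. The power of $z_i$ takes $p2^i$ squarings. This is a $1$-bounded computation with $O(M_1+pM_2)$ instructions, and it needs only one digit at a time.

Now suppose each digit lies in $[0,1]$ and has error at most $\eta=2^{-8pM_1}$. Then $\omega$ has error at most $2B_1\eta$, and $z_0$ has error at most $4B_1M_1^2\eta$. Passing from $z_i$ to $z_{i+1}$ multiplies the error by at most $2^{p2^i}$ and adds at most $2\eta$. The final error is at most
$$2^{pM_2}(4B_1M_1^2+2B_2)\eta\le2^{pM_1}\,2^{3+3M_1}\,2^{-8pM_1}\le2^{-p}.$$
Together with (4), this gives $|h-c(v)|\le2^{3-p}$.

*Step 3: computing the digits.* For $0\le s<\mu$, compute $y=\sin(2^s(\theta_j+\pi/K))$ by one rotation and $s$ complex squarings. On $\mathcal B_v$,
$$\theta_j+\pi/K\in\tfrac{2\pi}K\big(v_j+[\tfrac5{12},\tfrac7{12}]\big).$$
Hence $|y|\ge1/K$, and $y$ has sign $(-1)^{\lfloor v_j/2^{\mu-1-s}\rfloor}$. These signs give the binary digits of $v_j$.

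The map $\Psi(y)=y+\frac12y(1-y^2)$ preserves $[-1,1]$ and preserves signs there. It satisfies
$$1-\Psi(y)^2=\tfrac14(1-y^2)^2(4-y^2)\le(1-y^2)^2.$$
Let $y'$ be the result of $\lceil\log_2(8pM_1K^2)\rceil$ iterations. If $|y|\ge1/K$, then $1-|y'|\le1-y'^2\le e^{-8pM_1}\le\eta$. We use $\frac12-\frac12y'$ as the digit. It lies in $[0,1]$ for every $\theta$, and it has error at most $\eta$ on the boxes.

We compute each digit when it is needed. This is $1$-bounded and costs $O(B^2+B\log p)=O(pM_1)$ instructions in total. Finally, $M_2\le M_1\le\sqrt2K^{n/2}$. ∎

*Proof of Theorem 4.3.* We treat $\gamma=1$ and rescale at the end.

*Step 1: local expansions.* The maximum principle, applied in $e^{\pm\mathrm iz_j}$ one variable at a time, gives $|g(z)|\le\exp(K\sum_j|\operatorname{Im}z_j|)$ for $z\in\mathbb C^n$. The Taylor coefficients of $\arcsin$ are nonnegative, so $|\arcsin y|\le\pi/2$ on the unit disc. Thus
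$$G_v(y)=g\big((2\pi v+\arcsin y)/K\big),$$
with $\arcsin$ applied coordinatewise, is holomorphic on the unit polydisc and bounded by $e^{\pi n/2}\le5^n$. By Cauchy's estimate, $G_v(y)=5^n\sum_\alpha c_\alpha(v)y^\alpha$ with real coefficients $|c_\alpha(v)|\le1$.

Set $y_j=\sin K\theta_j$. On $\mathcal B_v$ we have $|y_j|\le1/2$ and $g(\theta)=G_v(y)$. Applying Cauchy's estimate to $z\mapsto G_v(zy)$ on $|z|<2$ bounds the homogeneous part of degree $s$ by $5^n2^{-s}$. So truncating at total degree $\Delta=(b+5)n$ costs at most $5^n2^{-\Delta}$. The number of remaining monomials is
$$Z=\binom{n+\Delta}n\le(e(b+6))^n.$$

Apply Lemma C.1 to each table $c_\alpha$, with $p=\Delta+3+\lceil\log_2Z\rceil=O(bn)$. Call the results $h_\alpha$, and put $\tilde g=5^n\sum_{|\alpha|\le\Delta}h_\alpha y^\alpha$. Then
$$|\tilde g-g|\le2\cdot5^n2^{-\Delta}\le2^{-bn-1}\ \text{ on the boxes},\qquad|\tilde g-g|\le5^nZ+1\ \text{ everywhere}.\tag{5}$$

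For $t\in\{0,\dots,11\}^n$, apply this construction to $g(\cdot+\pi t/(6K))$ and shift back. A shift only requires a rotation whenever an input is read. The result $\tilde g_t$ satisfies the second bound in (5) everywhere. It satisfies the first whenever each $K\theta_j$ is within $\pi/6$ of $\pi t_j/6$ modulo $2\pi$.

*Step 2: gluing.* Let $\kappa$ be the probability density on $[-\pi,\pi]$ proportional to $\cos^{2A}(\psi/2)$, for an integer $A\ge1$. For $0\le s<12$, let $\chi_s$ be the periodic convolution of $\kappa$ with the indicator of the arc of length $\pi/6$ centered at $\pi s/6$. The $\chi_s$ are nonnegative trigonometric polynomials of degree at most $A$, and they sum to one. If $\psi$ is farther than $\pi/6$ from $\pi s/6$ modulo $2\pi$, then
$$\chi_s(\psi)\le\int_{|\xi|>\pi/12}\kappa(\xi)\,d\xi\le24\Big(\frac{\cos(\pi/24)}{\cos(\pi/48)}\Big)^{2A}.$$
For the last inequality, we bound the normalizing integral below by its part over $|\xi|\le\pi/24$.

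Choose $A=O(bn)$ so that this is at most $2^{-bn-1}12^{-n}(5^nZ+1)^{-1}$, and define
$$\hat g(\theta)=\sum_t\tilde g_t(\theta)\prod_j\chi_{t_j}(K\theta_j).$$
This is a convex combination of the $\tilde g_t$. At a given $\theta$, the indices $t$ for which the first bound in (5) applies contribute at most $2^{-bn-1}$ to the error. By the choice of $A$, so do all the others together. Hence $\|\hat g-g\|\le2^{-bn}$.

*Step 3: counting instructions.* The function $\hat g$ is a sum of $12^nZ$ terms. Each is $5^n$ times a product of one lookup, one monomial, and $n$ values of the $\chi_s$. All these factors are bounded by $1$.

We obtain $e^{\mathrm iK\theta_j}$ by squaring. We evaluate $\chi_s$ with a running power and an accumulator, noting that its Fourier coefficients are bounded by $1$. One term therefore costs
$$O(pK^{n/2}+n\log K+nA+\Delta)=O(bn^2K^{n/2})$$
instructions. Accumulating the terms one by one costs at most $(Cb)^{2n}K^{n/2}$.

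For general $\gamma>0$, apply this to $g/\gamma$ and replace the final factor $5^n$ in each term by $5^n\gamma$. The resulting program is $\max(1,5^n\gamma)$-bounded. ∎

### C.5. BaseConv weight construction

*Proof of Theorem 4.4.* When $h$ is the unit impulse, a layer (1) acts separately on each row. It forms products of pairs of affine forms in the channels, then takes affine combinations of those products. All rows share the linear coefficients, but the constant terms may depend on the row. Call this a *step*. Since a form may be constant, a step can preserve a value or multiply it by a row-dependent number.

*Part 1: computing $a_r\Phi_r$ from sines and cosines.* Suppose for now that each row holds all $\cos\theta_j$ and $\sin\theta_j$.

Every instruction has the form $y_i\leftarrow A\cdot A'$, where $A,A'$ are affine in the inputs and registers. The forms and the index $i$ may depend on the row. Three steps carry it out:

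1. Compute $A$ and $A'$ by multiplying values by row-dependent numbers and adding.
2. Compute $z=AA'$.
3. Replace each $y_j$ by $\delta_jz+(1-\delta_j)y_j$, where the row-dependent number $\delta_j$ indicates $j=i$.

After padding with idle instructions, all rows finish their programs in $3T$ steps.

At the same time, and in separate registers, we compute the window. Fix $j$ and let $c_a=\cos(2^a(\theta_j-\tau_j))$. We use the following schedule:

- Step $1$ computes $c_0=\cos\tau_j\cos\theta_j+\sin\tau_j\sin\theta_j$.
- Step $a+1$ computes $c_a=2c_{a-1}^2-1$, for $a\ge1$.
- Step $a+2$ computes $\lambda_{ja}+\lambda'_{ja}c_a$.
- Step $a+3$ multiplies this factor into a running product.

This takes $J+3$ steps and three registers for each $j$. A product tree over $j$ takes $\lceil\log_2n\rceil$ more steps. One last step forms $a_r\Phi_r$. In total we use $\max(3T,J+\lceil\log_2n\rceil+3)+1$ steps, with $O(n)$ registers and $O(n)$ products per step.

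*Part 2: removing the sines.* Every real trigonometric polynomial has a unique expansion
$$g=\sum_{S\subseteq\{1,\dots,n\}}g_S(x)\prod_{j\in S}\sin\theta_j,\qquad g_S\in\mathbb R[x],\quad x=\cos\theta.$$
Existence follows from $\sin^2\theta_j=1-x_j^2$, and uniqueness follows from parity in each $\theta_j$.

Let $\rho(g)$ be the $2^n\times2^n$ matrix over $\mathbb R[x]$ of multiplication by $g$ in this basis. Then $\rho$ is an algebra homomorphism. We have $\rho(\cos\theta_j)=x_jI$, and the entries of $\rho(\sin\theta_j)$ lie in $\{0,1,1-x_j^2\}$. The entry $\rho(g)_{\emptyset,\emptyset}=g_\emptyset$ is the average of $g$ over all sign changes.

Replace each register value $g$ by the entries of $\rho(g)$. A product of affine forms becomes a matrix product, which consists of $8^n$ scalar products followed by sums. So each step is still one layer, now with $O(n8^n)$ channels. We treat the $n$ outputs in disjoint channels, giving $D'=O(n^28^n)$.

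*Part 3: input and output.* We use four further layers.

- The first layer copies input column $j$ into channels $(i,j)$ for $1\le i\le N$. Its gate bias keeps only row $i$ of channel $(i,j)$.
- The second layer uses all-ones filters, after which every row from $N$ onward holds all of $x$.
- The third layer forms the entries of $\rho(\cos\theta_j)$ and $\rho(\sin\theta_j)$. Row $N+r$ then computes $\rho(a_r\Phi_r)$ for $1\le r\le w$, as above. All other rows run the zero program and obtain zero.
- The last layer uses all-ones filters to sum the $(\emptyset,\emptyset)$ entries over rows. For output $(i,j)$, its gate bias keeps only row $N+w+i$, and $W_{out}$ adds that channel into column $j$.

This gives the stated output and layer count. ∎

**Remark C.2.** Every weight above is an integer of absolute value at most $2$, a program constant, or one of $\lambda_{ja},\lambda'_{ja},\cos\tau_j,\sin\tau_j$. Parts 2 and 3 remain valid for arbitrary values of these constants.

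### C.6. Proof of the main theorem

*Proof of Theorem 4.5.* The lower bounds are Theorems 3.2 and 3.3. For the upper bound, we may take $L=1$ by rescaling the last layer. Let $f$ be one output entry.

*Step 1: choosing scales.* Let $m=2^J$ be the least power of two with $m\ge C_kd$. By Theorem 4.1 and $d\ge\sqrt n$, we can choose the constant so that
$$m\ge2k\sqrt n,\qquad E_m(f)\le\epsilon/3,\qquad m^{-k}\le\epsilon.$$
Let $S\ge0$ be an integer, to be fixed in Step 4, such that $K=4^S$ and $R=m/K$ satisfy $R\ge2k$.

For $0\le s\le S$, let $p_s$ be a best approximation of $f$ with degree at most $m_s=4^{-s}m$ in each variable. View it as an element of $\mathcal T_{m_s}$. With $q_s=p_s-p_{s+1}$, part 2 of Theorem 4.1 gives
$$p_0=p_S+\sum_{s<S}q_s,\qquad\|q_s\|\le\gamma_s:=C_k^nm_s^{-k}\le C_k^n4^{ks}\epsilon.$$
Choose integers $1\le b_s\le C_k(s+1)$ such that $3^n\gamma_s2^{-nb_s}\le2^{-s}\epsilon/6$.

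*Step 2: forming the terms.* For $s<S$, let $K_s=2^{-s}K\ge2$. There are three kinds of terms.

- We split $p_S$ by Lemma 4.2 with parameters $(1,R)$. This gives $(4R)^n$ terms with constant coefficients and no error.
- If $s<S$ and $2^s\le R$, we split $q_s$ with parameters $(K_s,2^{-s}R)$. We replace each of the $(4\cdot2^{-s}R)^n$ coefficients by its program from Theorem 4.3, with parameters $K_s,b_s,\gamma_s$. The error is at most $3^n\gamma_s2^{-nb_s}$.
- If $s<S$ and $2^s>R$, then $m_s<K_s$. We apply Theorem 4.3 directly to $q_s$, with parameters $K_s,b_s,\gamma_s$. We run all programs of this kind one after another and add their outputs. This gives a single term, with window $1$.

The sum $G$ of all terms satisfies $\|G-p_0\|\le\epsilon/3$. Hence $\|G-f\circ\cos\|\le2\epsilon/3$. Since $f\circ\cos$ is invariant under sign changes, averaging over them preserves this bound. The model from Theorem 4.4 therefore has error at most $2\epsilon/3$.

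*Step 3: counting.* The number of terms is
$$w\le(4R)^n\Big(1+\sum_{s\ge0}2^{-sn}\Big)+1\le4(4R)^n.$$
If $S=0$, every program has one instruction. In general, using $\sum_st_s^n\le(\sum_st_s)^n$ for $t_s\ge0$, every program has length at most
$$T\le\sum_{s\ge0}(C_k(s+1))^{2n}(2^{-s}K)^{n/2}\le K^{n/2}\Big(\sum_{s\ge0}C_k^2(s+1)^22^{-s/2}\Big)^n.$$
The series converges. Fix $A$, depending only on $k$, such that $3T+5\le A^nK^{n/2}$. Put
$$\ell_0=J+\lceil\log_2n\rceil+8\le\log_2(nd)+C_k.$$
The model has $\ell'=\ell_0$ layers if $S=0$, and $\ell'\le\max(\ell_0,A^n2^{Sn})$ layers in general. It has at most $C^n\ell'R^n$ parameters.

*Step 4: choosing $S$.* Given $\ell\ge\ell_0$, let $S$ be the largest positive integer with
$$m/4^S\ge2k\qquad\text{and}\qquad A^n2^{Sn}\le\ell,$$
or $S=0$ if there is none. Then $\ell'\le\ell$, and $S+1$ violates one of the two conditions.

If $S+1$ violates the first condition, then $R<8k$. Also $\ell'\le\max(\ell_0,A^nm^{n/2})\le C_k^nm^{n/2}$. So $\ell'R^n\le C_k^nm^{n/2}$.

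If $S+1$ violates the second condition, then $K^n=2^{2Sn}>\ell^2(2A)^{-2n}$. So
$$\ell'R^n\le\ell\,m^n/K^n\le(2A)^{2n}m^n/\ell.$$

Since $m\le C_kd$, both cases give at most $C_k^n(d^n/\ell+d^{n/2})$ parameters. ∎

## D. Details omitted from Section 5

*Proof of Theorem 5.1.* The functions in Lemma 3.1 are bounded by $2\epsilon\le2$, so the proof of Theorem 3.3 applies to $P=P^*(\ell,\beta)$. In addition, at most $P^32^{(2\beta+2)P}$ models have at most $P$ parameters and $\beta$-bit weights. They must realize $2^M$ sign vectors, so $P\ge M/(2\beta+5)$. Together, these prove the lower bound.

For the upper bound, run the construction of Appendix C.6 with a layer budget $\ell_1\ge\ell_0$. Then $T,J\le\ell_1$. We have $\sum_s\gamma_s\le C_k^n$, and $\|f\|\le2$ gives $\|p_S\|\le C_k^n$. So for some $\Gamma=C_k^n\ge2$, all programs are $\Gamma$-bounded and have outputs bounded by $\Gamma$.

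Written out sequentially, the computation of $a_r\Phi_r$ in Part 1 of Appendix C.5 has $O(n\ell_1)$ instructions. Its constants and the operands of its products are bounded by $\Gamma$.

Round every constant to the nearest multiple of $2^{-\beta}$. As long as all errors are at most $1$, one instruction increases the largest error by a factor of at most $2\Gamma+1$. So each term changes by at most $2^{-\beta}(2\Gamma+1)^{O(n\ell_1)}$, provided this quantity is at most $1$.

There are $w\le4(4m)^n\le2^{O(n\ell_1)}$ terms, and $\epsilon\ge m^{-k}\ge2^{-k\ell_1}$. Hence there is a constant $C'_k$ such that $\beta\ge C'_kn^2\ell_1$ makes the total change at most $\epsilon/3$ and ensures $\Gamma\le2^\beta$. By Remark C.2, the rounded model has $\beta$-bit weights and outputs the sign average of the rounded sum. Its error is at most $\epsilon$.

Finally, take $\ell_1=\min(\ell,\lfloor\beta/(C'_kn^2)\rfloor)$. The hypotheses ensure that $\ell_1\ge\ell_0$. We have
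$$\frac{d^n}{\ell_1}\le\frac{2C'_kn^2\,d^n}{\min(\ell,\beta)},$$
and the factor $2C'_kn^2$ is absorbed into $C_k^n$. ∎
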